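# A Short Proof of the Second-Order Error Bound for Convex Estimation in Parameter-Affine Dynamic Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bonilla, Diehl, Logist, De Moor and Van Impe approximate a nonconvex parameter estimation problem by two convex ones, and show that the error is of second order in the measurement perturbation. This paper gives a short proof of their theorem under their assumptions: a twice continuously differentiable model, an exact fit to the noise-free data, and standard second-order regularity at that fit. The proof applies one estimate for linearly constrained least squares three times and needs no sensitivity theory. For small perturbations, the bound holds for every local minimizer near the true solution and, if the weight matrix is positive definite, for every global minimizer. An example shows that the order cannot be improved.**

## I. Introduction

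Suppose that the states of the parameter-affine model

$$x(k+1)=\Phi_k(x(k))+\Gamma_k(x(k))p,\qquad k=0,\dots,N-1, \tag{1}$$

have been measured. Stacking the states in $\mathbf x$ and the measurements in $\bar{\mathbf x}$ leads to the parameter estimation problem (PEP)

$$\mathrm{PEP_{NL}}(\bar{\mathbf x}):\quad \min_{\mathbf x\in\mathbb X,\ p\in\mathbb P}\ \tfrac12\|\mathbf x-\bar{\mathbf x}\|_Q^2 \tag{2}$$

subject to

$$g(\mathbf x,p):=A(\mathbf x)-B(\mathbf x)p-W\mathbf x=0. \tag{3}$$

Here $\|v\|_Q^2=v^TQv$ with $Q$ symmetric positive semidefinite, and the convex set $\mathbb X\times\mathbb P$ is described by finitely many smooth inequalities. For (1), $A$ stacks the $\Phi_k$, $B$ stacks the $-\Gamma_k$, and $W$ selects $x(1),\dots,x(N)$. Only the form (3) is used below, so other splittings of the model are also covered.

Bonilla et al. [1] replace (2)-(3) by two convex problems; see also [2]. Under the assumptions recalled in Section III, their Theorem 1 bounds the resulting error by $\mathcal O(\varepsilon^2)$, where $\varepsilon$ is the size of the measurement perturbation. Their proof combines a predictor theorem from [3], the perturbation theory of [4], and two implicit differentiations of optimality systems.

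The second convex problem is a Gauss-Newton step, so another route is the local contraction theory of that method [5], [6]; see [7] for an unconstrained version. That theory is centered at the unknown minimizer. To apply it, one must first locate this minimizer to within $\mathcal O(\varepsilon)$, and then bound the contraction factor through its residual or multipliers. A close geometric result is [8, Theorem 4.4], which uses metric regularity to compare the Euclidean projections onto a constraint set and onto its linearization at the data point. The principle that one step from a rough estimate suffices is familiar from Le Cam's one-step estimators [9, Section 5.7].

The contributions here are (1) a proof of the theorem of [1] from a single linear estimate, and (2) an example showing that its order is sharp. The ingredients are classical. The invertibility argument in Lemma 1 is that of [10, Lemma 16.1], and the fact that a minimizer solves its own linearization is also noted in [1]. The saving comes from centering the estimate at the *true* solution. The same inequality then both locates the minimizer and approximates it to second order. No solution map is differentiated, and no multiplier bound or contraction factor is needed.

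Section II recalls the method. Section III states the linear estimate and the theorem, which is proved in Section IV. Section V gives the example, and Section VI concludes.

## II. The Convex Approach

Write $\mathbf w=(\mathbf x,p)$. Both steps of the method of [1] keep the cost (2) and the set $\mathbb X\times\mathbb P$, and replace (3) by an affine constraint.

### A. Step 1: Convexification

The problem $\mathrm{PEP_{CVX}}(\bar{\mathbf x})$ evaluates $A$ and $B$ at the measurements:

$$A(\bar{\mathbf x})-B(\bar{\mathbf x})p-W\mathbf x=0. \tag{4}$$

Its solution is denoted by $\mathbf w_{\rm cvx}$.

### B. Step 2: Refinement

The linearization of (3) at a point $\mathbf z$ is

$$g'(\mathbf z)\mathbf w=g'(\mathbf z)\mathbf z-g(\mathbf z), \tag{5}$$

where $g'$ is the Jacobian. The problem $\mathrm{PEP_{CVX-REF}}(\bar{\mathbf x})$ imposes (5) with $\mathbf z=\mathbf w_{\rm cvx}$. Its solution is denoted by $\mathbf w_{\rm ref}=(\mathbf x_{\rm ref},p_{\rm ref})$.

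## III. Assessment of Solution Error

The assumptions are those of [1].

- A1: $A$ and $B$ are of class $C^2$.
- A2: The true solution $\bar{\bar{\mathbf w}}=(\bar{\bar{\mathbf x}},\bar{\bar p})$ lies in $\mathbb X\times\mathbb P$ and satisfies (3).
- A3: At $\bar{\bar{\mathbf w}}$, the noise-free problems $\mathrm{PEP_{NL}}(\bar{\bar{\mathbf x}})$ and $\mathrm{PEP_{CVX}}(\bar{\bar{\mathbf x}})$ satisfy the strong second-order sufficient conditions (SOSC), strict complementarity, and linear independence of the active constraint gradients.

Put $\varepsilon=\|\bar{\mathbf x}-\bar{\bar{\mathbf x}}\|$, $H=\operatorname{diag}(Q,0)$ and $\bar{\mathbf w}=(\bar{\mathbf x},\bar{\bar p})$, so that the cost is $\frac12\|\mathbf w-\bar{\mathbf w}\|_H^2$. Call a matrix *regular* if it has full row rank and $H$ is positive definite on its kernel.

The assumptions unpack as in [1, Corollary 1]. In both noise-free problems the cost gradient vanishes at $\bar{\bar{\mathbf w}}$, so linear independence forces all multipliers to vanish. Hence no inequality is active, by strict complementarity, and both Lagrangians have Hessian $H$. Therefore

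$$\bar{\bar{\mathbf w}}\in\operatorname{int}(\mathbb X\times\mathbb P),\qquad g'(\bar{\bar{\mathbf w}})\ \text{ and }\ [\,W\ \ B(\bar{\bar{\mathbf x}})\,]\ \text{ are regular}. \tag{6}$$

*Lemma 1:* Let $D_0$ be regular. There is a matrix $S$ such that, for every $D$ near $D_0$ and all vectors $\bar{\mathbf w}$ and $e$, the matrix $D$ has full row rank, the problem

$$\min_{\mathbf w}\ \tfrac12\|\mathbf w-\bar{\mathbf w}\|_H^2\quad\text{s.t.}\quad D\mathbf w=e$$

has exactly one solution, and this solution satisfies

$$\mathbf w=S\bar{\mathbf w}+\mathcal O\big(\|D-D_0\|\,\|\bar{\mathbf w}\|+\|e\|\big). \tag{7}$$

The matrix $S$, the neighborhood and the implied constant depend only on $H$ and $D_0$.

*Proof:* By convexity, $\mathbf w$ is a solution if and only if, for some $\lambda$,

$$K(D)\begin{bmatrix}\mathbf w\\ \lambda\end{bmatrix}=\begin{bmatrix}H\bar{\mathbf w}\\ e\end{bmatrix},\qquad K(D):=\begin{bmatrix}H&D^T\\ D&0\end{bmatrix}. \tag{8}$$

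If $Hu+D_0^T\mu=0$ and $D_0u=0$, then $u^THu=0$, so regularity gives $u=0$ and then $\mu=0$. Thus $K(D_0)$ is invertible. For $D$ near $D_0$, so is $K(D)$, which forces $D$ to have full row rank, and

$$K(D)^{-1}=K(D_0)^{-1}+\mathcal O(\|D-D_0\|).$$

Solving (8) gives (7) with $S=MH$, where $M$ is the upper left block of $K(D_0)^{-1}$. ∎

*Theorem 1:* Let A1 to A3 hold. There are an open ball $U$ centered at $\bar{\bar{\mathbf w}}$ and constants $C,\varepsilon_0>0$ such that the following hold whenever $\varepsilon\le\varepsilon_0$.

(a) Steps 1 and 2 have unique solutions, and every local minimizer $\mathbf w^*=(\mathbf x^*,p^*)\in U$ of $\mathrm{PEP_{NL}}(\bar{\mathbf x})$ satisfies

$$\|p^*-p_{\rm ref}\|\le\|\mathbf w^*-\mathbf w_{\rm ref}\|\le C\,\|\bar{\mathbf x}-\bar{\bar{\mathbf x}}\|^2. \tag{9}$$

(b) Such a local minimizer exists. If $Q$ is positive definite, then global minimizers exist and all lie in $U$, so they satisfy (9).

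Part (a) contains the bound of [1, Theorem 1]. Part (b) shows that it applies both to the nearby solution followed by the perturbation analysis of [1] and, for positive definite $Q$, to the global solution.

## IV. Proof of Theorem 1

Move the origin to $\bar{\bar{\mathbf w}}$. This replaces $A(\mathbf x)$ by $A(\bar{\bar{\mathbf x}}+\mathbf x)-B(\bar{\bar{\mathbf x}}+\mathbf x)\bar{\bar p}-W\bar{\bar{\mathbf x}}$ and $B(\mathbf x)$ by $B(\bar{\bar{\mathbf x}}+\mathbf x)$, and it preserves the form of all three problems. Now $A(0)=0$, $g(0)=0$ and $\|\bar{\mathbf w}\|=\varepsilon$. Throughout, $\varepsilon$ is small and implied constants do not depend on $\bar{\mathbf x}$.

### A. The error bound

Omit the inequality constraints from Steps 1 and 2. The resulting solutions will be unique and $\mathcal O(\varepsilon)$. By (6) they satisfy the inequalities, so they are also the unique solutions of the original steps.

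Let $T(\mathbf z)$ minimize the cost subject to (5). By Taylor's formula,

$$g'(\mathbf z)-g'(0)=\mathcal O(\|\mathbf z\|),\qquad g'(\mathbf z)\mathbf z-g(\mathbf z)=\mathcal O(\|\mathbf z\|^2).$$

Lemma 1 with $D_0=g'(0)$ therefore shows that, for $\mathbf z$ in a fixed ball $U$ about the origin, $T(\mathbf z)$ is well defined and

$$\boxed{\ \|T(\mathbf z)-S\bar{\mathbf w}\|\le c\,\|\mathbf z\|\,(\varepsilon+\|\mathbf z\|)\ } \tag{10}$$

with a fixed matrix $S$ and a fixed $c>0$. Shrink $U$ so that its closure lies in the interior of $\mathbb X\times\mathbb P$ and its radius is at most $1/(4c)$. Take $\varepsilon\le1/(4c)$.

*The convex solutions.* Constraint (4) reads $[\,W\ \ B(\bar{\mathbf x})\,]\mathbf w=A(\bar{\mathbf x})$. Since $A(\bar{\mathbf x})$ and $B(\bar{\mathbf x})-B(0)$ are $\mathcal O(\varepsilon)$, Lemma 1 with $D_0=[\,W\ \ B(0)\,]$ gives a unique solution $\mathbf w_{\rm cvx}=\mathcal O(\varepsilon)$. By (10),

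$$\mathbf w_{\rm ref}=T(\mathbf w_{\rm cvx})=S\bar{\mathbf w}+\mathcal O(\varepsilon^2). \tag{11}$$

*The nonconvex solution.* Let $\mathbf w^*\in U$ be a local minimizer. No inequality is active there and $g'(\mathbf w^*)$ has full row rank, so Lagrange's multiplier rule gives a $\lambda$ with

$$H(\mathbf w^*-\bar{\mathbf w})+g'(\mathbf w^*)^T\lambda=0,\qquad g(\mathbf w^*)=0.$$

Thus $(\mathbf w^*,\lambda)$ solves (8) for the constraint (5) at $\mathbf z=\mathbf w^*$, that is, $T(\mathbf w^*)=\mathbf w^*$. Now (10) yields $\|\mathbf w^*\|\le\|S\|\varepsilon+\frac12\|\mathbf w^*\|$, so $\mathbf w^*=\mathcal O(\varepsilon)$. Inserting this in (10) gives

$$\mathbf w^*=T(\mathbf w^*)=S\bar{\mathbf w}+\mathcal O(\varepsilon^2). \tag{12}$$

Subtracting (11) from (12) proves (a). ∎

### B. Existence and global minimizers

A stationary point satisfying the SOSC is a strict local minimizer [10, Theorem 12.6]. Apply this to the origin in the noise-free problem. After shrinking $U$, compactness gives an $m>0$ such that $\|\mathbf w\|_H\ge m$ at all feasible points of $\partial U$. Once $2\|\bar{\mathbf w}\|_H<m$, these points cost more than the origin, which is feasible. Hence the minimum over the compact set of feasible points in $\overline U$ is attained in $U$, at a local minimizer.

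Now let $Q$ be positive definite. If $B(0)p=0$, then $(0,p)$ lies in the kernels of both $g'(0)$ and $H$, so $p=0$ by (6). Thus $B(\mathbf x)$ has a uniformly bounded left inverse for small $\mathbf x$. Any feasible point that costs no more than the origin satisfies $\|\mathbf x\|_Q\le2\|\bar{\mathbf x}\|_Q$. For such a point,

$$\mathbf x=\mathcal O(\varepsilon),\qquad B(\mathbf x)p=A(\mathbf x)-W\mathbf x=\mathcal O(\varepsilon),$$

and so $p=\mathcal O(\varepsilon)$. All these points lie in $U$ for small $\varepsilon$, so the minimizers over $\overline U$ are exactly the global minimizers. ∎

## V. Case Study

The exponent in (9) cannot be increased, even for the parameter alone. Take the scalar instance of (1) given by

$$x(1)=p,\qquad x(2)=x(1)+x(1)^2,$$

with $Q=I$, no inequalities, and true solution $\bar{\bar{\mathbf w}}=0$. Both constraint Jacobians have full row rank, and on their kernels $\mathbf x=0$ implies $p=0$. Hence A1 to A3 hold. Let $\bar{\mathbf x}=(0,t,-t)$ with $0<t<1/2$, so that $\varepsilon^2=2t^2$. In all three problems the optimal initial state is $x(0)=0$.

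Twice the cost of $\mathrm{PEP_{NL}}$ is

$$(p-t)^2+(p+p^2+t)^2=2t^2+(1+2t)p^2+(p+p^2)^2,$$

so $p^*=0$. Step 1 returns $p=x(1)=t$. Step 2 then imposes $x(1)=p$ and $x(2)=(1+2t)p-t^2$, which gives

$$p_{\rm ref}=-\frac{t^2(1-2t)}{1+(1+2t)^2}.$$

Consequently $|p^*-p_{\rm ref}|/\varepsilon^2\to1/4$ as $t\to0$.

## VI. Conclusion

Under A1 to A3 and for small perturbations, every linearization point within $\mathcal O(\varepsilon)$ of the true solution produces the same estimate up to $\mathcal O(\varepsilon^2)$. The solution of Step 1 is one such point. A nearby minimizer of the nonconvex problem is another, and it reproduces itself. All of this follows from Lemma 1 and the multiplier rule, and it gives the error bound of [1], whose order is sharp.
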